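# Decoding-Time Realignment via Higher-Order Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many fine-tuned checkpoints of a language model are needed to sample, without further training, from the KL-regularized optimal policy at every alignment strength. Let $D$ be the symmetrized KL divergence between the base model and the most strongly aligned one. For total-variation accuracy $\varepsilon$, we show that
$$\sqrt D\,\varepsilon^{-1/K}$$
checkpoints suffice, up to logarithmic factors, when the decoder runs a fixed number $K$ of them. The decoder makes one left-to-right pass and combines logits by Lagrange interpolation. The guarantee holds for every base model and reward, does not depend on the response length or vocabulary size, and tolerates inexact checkpoints. Taking $K\asymp\log(1/\varepsilon)$ gives $\widetilde O(\sqrt D)$ checkpoints.

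Both counts are optimal up to logarithmic factors: the first among one-pass decoders that run $K$ checkpoints, and the second among all decoders that make polynomially many queries. For models with short memory, logarithmically many checkpoints suffice. The upper bound also extends to diffusion models, with no dependence on the dimension.

## 1 Introduction

Language models are commonly aligned by maximizing a reward subject to a KL penalty. The weight of the penalty matters a great deal, and the best weight varies across users and tasks. Each new weight calls for another fine-tuning run. It is therefore desirable to train a few models once and recover all the others at decoding time.

### 1.1 Aligned models and checkpoints

Fix a prompt, a base model $\pi_0$ over responses, and a reward $r$. The maximizer of $\lambda\,\mathbb E_\pi[r]-\mathsf{KL}(\pi\|\pi_0)$ is
$$\pi_\lambda(y)=\pi_0(y)\,e^{\lambda r(y)-\psi(\lambda)},\qquad \psi(\lambda)=\log\mathbb E_{\pi_0}[e^{\lambda r}].\tag{1}$$
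We scale $r$ so that the strengths of interest are $\lambda\in[0,1]$. A *checkpoint* at strength $\mu$ returns, perhaps approximately, the next-token distributions of $\pi_\mu$. The *realignment problem* is to choose $N$ strengths so that their checkpoints allow us to sample from every $\pi_\lambda$.

### 1.2 Training-free realignment

Liu et al. (2024) observed that $\pi_\lambda\propto\pi_0^{1-\lambda}\pi_1^\lambda$. The next-token distributions of this mixture involve a sum over all continuations, so they instead mix the two models' logits token by token. Similar rules drive emulated fine-tuning (Mitchell et al., 2024), multi-objective decoding (Shi et al., 2024) and the realignment of diffusion models (Manujith et al., 2026).

Mixing token by token does not, in general, produce $\pi_\lambda$. The analyses of Shi et al. (2024) and Wang et al. (2024) concern mixtures of whole-response distributions, and we know of no general bound on the error of the token-level rule. This leaves a basic question open:

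> Can a token-level decoder sample accurately from the whole family (1), and how many checkpoints does it need?

### 1.3 Main contributions

We answer this question up to logarithmic factors.

- **Upper bound.** A linear rule on the logits of $K$ checkpoints, with a clipping safeguard, reaches accuracy $\varepsilon$ with $N=\widetilde O(K\sqrt D\,\varepsilon^{-1/K})$ (Theorem 1).
- **Lower bounds.** For fixed $K$, every one-pass decoder needs $N=\Omega(\sqrt D\,\varepsilon^{-1/K})$. Thus two-model mixing needs order $\sqrt{D/\varepsilon}$ checkpoints, whereas higher order makes the dependence on $\varepsilon$ polylogarithmic. Polynomially many queries of arbitrary search do not improve on $\widetilde\Omega(\sqrt D)$ (Theorem 2).
- **Extensions.** For short-memory models, $N$ is logarithmic in the response length (Theorem 3). The same weights realign diffusion models (Theorem 4).

The approach comes from the diffusion sampler of Li, Zhou, Wei and Chen (2025). They write the score as an exponentially reweighted posterior expectation and expand it, which bounds its high-order derivatives in the noise level without any smoothness of the data. Lagrange interpolation then yields a rate of $\varepsilon^{-1/K}$.

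Next-token probabilities have the same structure as functions of the alignment strength. The new difficulty is that the interpolation error recurs at every token. We bound these errors by the increments of a bounded complex martingale, so their squares have a sum that does not grow with the response length.

### 1.4 Other related work

Sequential Monte Carlo (Zhao et al., 2024) and backtracking (Rohatgi et al., 2025) correct token-level errors by exploring several continuations. If whole drafts may be discarded, rejection sampling from neighboring exact checkpoints also works with about $\sqrt D$ checkpoints. Our results show that this count is necessary and that attaining it requires no exploration. Speculative decoding has recently been used to speed up model interpolation (arXiv:2612.42267). For diffusion models, Chidambaram et al. (2024) show that guidance need not sample from the intended tilted law.

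Several of our tools have precedents. The square-root grid size parallels the cooling schedules of Štefankovič, Vempala and Vigoda (2009). Approximating a log-partition function inside a zero-free region is the basis of Barvinok's method (Barvinok, 2016). Lemma 2 is a stopped form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024).

## 2 Preliminaries

**Autoregressive models.** Responses lie in $\mathcal A^T$ for a finite vocabulary $\mathcal A$, with shorter responses padded. For a law $P$, we write $P(h)$ for the probability of a prefix $h$ and $P(a\mid h)$ for the next-token probability. Sums over $h$ range over prefixes of length $0,\dots,T-1$ and omit terms of zero weight.

**The exponential family.** We have $\psi'(\lambda)=\mathbb E_{\pi_\lambda}[r]$, $\psi''(\lambda)=\mathsf{Var}_{\pi_\lambda}(r)$, and
$$\mathsf{KL}(\pi_\lambda\|\pi_\mu)+\mathsf{KL}(\pi_\mu\|\pi_\lambda)=(\lambda-\mu)\big(\psi'(\lambda)-\psi'(\mu)\big).\tag{2}$$

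**Decoders.** A *one-pass* decoder emits tokens irrevocably from left to right and evaluates checkpoints only on prefixes it has already emitted. It has *order $K$* if it consults a set of at most $K$ checkpoints determined by $\lambda$. It may otherwise be nonlinear, randomized and history dependent. The base model counts as a checkpoint if it is used.

**Notation.** The Hellinger distance is defined by
$$\mathsf H^2(P,Q)=1-\sum\sqrt{PQ}=\tfrac12\sum(\sqrt P-\sqrt Q)^2.$$
It is a metric, and it satisfies $\mathsf{TV}\le\sqrt2\,\mathsf H$ and $2\mathsf H^2\le\mathsf{KL}$. The symbol $\lesssim$ hides only absolute constants. Statements with $\widetilde O$ or $\widetilde\Omega$ hide logarithms and assume $D\ge1$.

## 3 Algorithm

**Interpolating logits.** Given distinct nodes $\lambda_1,\dots,\lambda_K$ and a target $\lambda$, define
$$\ell_j=\prod_{i\ne j}\frac{\lambda-\lambda_i}{\lambda_j-\lambda_i},\qquad \Lambda=\sum_j|\ell_j|.$$
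The weights $\ell_j$ sum to one. Writing $\widehat\pi_j$ for the checkpoint at $\lambda_j$, set
$$u(a\mid h)=\sum_j\ell_j\log\frac{\widehat\pi_j(a\mid h)}{\widehat\pi_1(a\mid h)},\qquad q(a\mid h)\propto\widehat\pi_1(a\mid h)\,e^{\mathrm{clip}(u(a\mid h))}.\tag{3}$$
Here $\mathrm{clip}$ projects onto $[-1,1]$, and we put $u=0$ if some $\widehat\pi_j(a\mid h)$ vanishes. Without clipping, the case $K=2$ is the rule of Liu et al. (2024). Clipping is needed because some weights are negative, so a checkpoint that underestimates a rare token could otherwise make it dominant.

**Placing the checkpoints.** Let $v$ be an upper bound on $\psi''$, and put
$$D=\int_0^1v,\qquad L=\log\frac{8K(1+D)}{\varepsilon^2}.$$
For an interval $I$, let $3I$ be the concentric interval of triple length. Call $I$

- *tiny* if $|I|(1+D)\le\varepsilon^2$;
- *regular* if it is not tiny, $3I\subseteq[0,1]$, and $|I|\int_{3I}v\le L$.

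Starting from $[0,1]$, bisect intervals until each is tiny or regular. A tiny interval forms one cell, with a single checkpoint at its midpoint. A regular interval is cut into $\lceil16L\varepsilon^{-1/K}\rceil$ equal cells. Each such cell, with center $c$ and length $\delta$, receives checkpoints at the Chebyshev nodes
$$c+\frac\delta2\cos\frac{(2j-1)\pi}{2K},\qquad j=1,\dots,K.$$
For every $\lambda$ in the cell, the classical bound on the Lebesgue constant (Rivlin, 1974) gives
$$\Lambda\le1+\tfrac2\pi\log K\le2\sqrt K.\tag{4}$$

> **Algorithm 1 (higher-order realignment).**
> 1. Given $\lambda$, load the checkpoints of a cell containing it and compute the weights $\ell_j$.
> 2. Starting from the empty prefix, repeat $T$ times: draw $a\sim q(\cdot\mid h)$ from (3) and append it to $h$.
> 3. Output $h$.

The decoder uses neither the reward nor any normalizing constant. We denote its output law by $q_\lambda$.

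## 4 Main theory

### 4.1 Assumptions

**Assumption 1.** The function $v$ is integrable, and $v(\lambda)\ge\mathsf{Var}_{\pi_\lambda}(r)$ on $(0,1)$.

For a given prompt this restricts neither the model nor the reward. The choice $v=\psi''$ is always valid, and by (2) it gives
$$D=\mathsf{KL}(\pi_1\|\pi_0)+\mathsf{KL}(\pi_0\|\pi_1).$$
One grid serves a collection of prompts whenever $v$ is valid for each of them.

**Assumption 2.** Every checkpoint satisfies $\mathsf H(\widehat\pi_\mu,\pi_\mu)\le\varepsilon_{\mathsf{ckpt}}$.

The suboptimality of $\widehat\pi_\mu$ in its training objective equals $\mathsf{KL}(\widehat\pi_\mu\|\pi_\mu)$. Assumption 2 therefore holds once this suboptimality is at most $2\varepsilon_{\mathsf{ckpt}}^2$.

### 4.2 Approximation guarantees

**Theorem 1.** *Let $K\ge1$ and $\varepsilon\in(0,1/2]$, and suppose Assumptions 1 and 2 hold. The grid of Section 3 has*
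$$N\lesssim K\varepsilon^{-1/K}\big(\sqrt{DL}+L^2\big)$$
*checkpoints, and for every $\lambda\in[0,1]$,*
$$\mathsf{TV}(q_\lambda,\pi_\lambda)\lesssim\varepsilon+\sqrt K\,\varepsilon_{\mathsf{ckpt}}.$$
*In particular, $K=\lceil\log(1/\varepsilon)\rceil$ gives $N\lesssim\sqrt D\,L^{3/2}+L^3$.*

**Remark 1.** Suppose the rewards lie in an interval of length $R$. Inequality (7) below then gives the same accuracy with $\lceil4R\varepsilon^{-1/K}\rceil$ equal cells of $K$ Chebyshev nodes each. This grid works for all prompts, base models and such rewards at once.

### 4.3 Lower bounds

The next result holds even if the checkpoints are exact, the decoder knows $r$, and the grid is tailored to $\psi$.

**Theorem 2.** *Let $D\ge1$, and let $N,K,Q$ be positive integers. For each claim below there is a family of instances over a binary vocabulary, sharing the same $r$ and the same $\psi$, with $\psi''\le D$.*

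*(a) For every grid of $N$ strengths and every one-pass decoder of order $K$, some instance and some $\lambda\in[0,1]$ have total-variation error at least*
$$\frac12\left(\frac13\min\Big\{1,\frac{\sqrt{D/K}}{2N}\Big\}\right)^K.$$

*(b) Suppose $D\ge816N^2\log(32N(Q+1))$. For every grid of $N$ strengths and every randomized algorithm making at most $Q$ next-token queries at arbitrary prefixes, some instance and some $\lambda\in[0,1]$ have total-variation error at least $3/4$.*

By part (a), accuracy $\varepsilon<3^{-K}/2$ requires
$$N\ge\tfrac16\sqrt{D/K}\,(2\varepsilon)^{-1/K}.$$
This matches Theorem 1 for each fixed $K$, up to logarithms. By part (b), $\mathrm{poly}(D)$ queries require $N=\Omega(\sqrt{D/\log D})$. The case $N=2$ also shows that sampling from the geometric mixture of two language models can take $e^{\Omega(D)}$ queries.

### 4.4 Extensions

**Models with short memory.** When rewards accumulate along the response, $D$ may be of order $T$. Far fewer than $\sqrt T$ checkpoints are needed if the aligned models forget their past.

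Say that an instance has *$(b,\tau)$-short memory* if the following hold.

- The reward is $r(y)=\sum_tr(y_{<t},y_t)$, with $|r(h,a)|\le b$.
- There is a state map $S$ such that $\pi_0(a\mid h)$, $r(h,a)$ and $S(ha)$ depend on $h$ only through its length and $S(h)$.
- For every $\lambda\in[0,1]$ and any two prefixes of positive probability and equal length $t\le T-\tau$, the conditional laws under $\pi_\lambda$ of the state at time $t+\tau$ are within total variation $1/4$.

**Theorem 3.** *Suppose the instance has $(b,\tau)$-short memory. Use $\lceil100b\tau\rceil$ equal cells with $K$ Chebyshev nodes each. If the checkpoints in the cell of $\lambda$ satisfy*
$$\sum_h\pi_\lambda(h)\,\mathsf H^2\big(\widehat\pi_j(\cdot\mid h),\pi_{\lambda_j}(\cdot\mid h)\big)\le\eta^2,$$
*then $\mathsf{TV}(q_\lambda,\pi_\lambda)\lesssim\sqrt T\,2^{-K}+\sqrt K\,\eta$.*

Hence $O((1+b\tau)\log(T/\varepsilon))$ exact checkpoints suffice. In this regime the target may be nearly singular with respect to every checkpoint, which is why checkpoint errors are measured on the target's prefixes.

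**Diffusion models.** Now let (1) define laws on $\mathbb R^d$, where $\psi(1)<\infty$ and $\pi_0,\pi_1$ have finite second moments. Fix $0<t_0<t_1$. For a law $P$, let $P_t=P*\mathcal N(0,tI_d)$. The usual score error of a vector field $s$ is
$$\mathsf{Err}_P(s)^2=\int_{t_0}^{t_1}\mathbb E_{P_t}\|s_t-\nabla\log P_t\|^2\,\mathrm dt.$$

**Theorem 4.** *Suppose Assumption 1 holds, and each point $\mu$ of the grid of Section 3 has a score estimate with $\mathsf{Err}_{\pi_\mu}(\widehat s_\mu)\le\varepsilon_{\mathsf{score}}$. For every $\lambda\in[0,1]$ there is a law $P$ with $\mathsf{TV}(P,\pi_\lambda)\le\varepsilon$ and*
$$\mathsf{Err}_P\Big(\sum_j\ell_j\widehat s_{\lambda_j}\Big)\lesssim\varepsilon+\sqrt K\,\varepsilon_{\mathsf{score}}.$$

The interpolated score can thus be passed to any sampler whose guarantee is stated in terms of this error.

## 5 Main analysis

### 5.1 Additional notation

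Fix the target $\lambda$ and write $z_j=\lambda_j-\lambda$. For a radius $\rho$, put $\theta=\prod_j(2|z_j|/\rho)$, and let $\langle f\rangle_\rho$ be the average of $f$ over the circle $|z|=\rho$.

For a prefix or complete response $h$ of positive probability, define the entire function
$$M_h(z)=\mathbb E_{\pi_\lambda}[e^{zr}\mid h].$$
For real $z$, (1) gives
$$\pi_{\lambda+z}(a\mid h)=\pi_\lambda(a\mid h)\,\frac{M_{ha}(z)}{M_h(z)}.\tag{5}$$

### 5.2 Preliminary facts

We use three lemmas, proved in Appendix C. The first bounds the interpolation error.

**Lemma 1.** *Let $g$ be holomorphic near the disc $|z|\le\rho$, with $g(0)=0$. If all $|z_j|\le\rho/2$, then*
$$\Big|\sum_j\ell_jg(z_j)\Big|^2\le\theta^2\langle|g|^2\rangle_\rho.$$

The second passes between response-level and token-level errors.

**Lemma 2.** *Let $P,Q$ be autoregressive models, and put $\mathsf H_h=\mathsf H(P(\cdot\mid h),Q(\cdot\mid h))$. For a set $\mathcal B$ of prefixes, let $\mathrm{hit}(\mathcal B)$ be the event that the response has a prefix in $\mathcal B$.*

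*(a) For $\mathcal B=\{h:Q(h)<P(h)/4\}$,*
$$P(\mathrm{hit}(\mathcal B))\le8\mathsf H^2(P,Q),\qquad\sum_{h\notin\mathcal B}P(h)\mathsf H_h^2\le2\mathsf H^2(P,Q).$$

*(b) For every $\mathcal B$,*
$$\mathsf{TV}(P,Q)\le P(\mathrm{hit}(\mathcal B))+3\Big(\sum_{h\notin\mathcal B}P(h)\mathsf H_h^2\Big)^{1/2}.$$

The third shows that the clipped rule is stable.

**Lemma 3.** *Let $p$ and $p_j=pe^{g_j}$ be distributions on $\mathcal A$, with $|g_j|\le1$, and put $\Delta=\sum_j\ell_jg_j$. Let $q$ be obtained by applying (3) to arbitrary distributions $\widehat p_j$. Then*
$$\mathsf H(q,p)\lesssim\big(\mathbb E_p\Delta^2\big)^{1/2}+\sum_j|\ell_j|\,\mathsf H(\widehat p_j,p_j)+\Big(\sum_j\mathsf H^2(\widehat p_j,p_j)\Big)^{1/2}.$$

### 5.3 Main steps for proving Theorem 1

Steps 1–3 treat a bounded reward. In these steps we assume that $|r-m|\le B$ on the support of $\pi_0$, that all $|z_j|\le1/(8B)$, and that $\mathsf H(\widehat\pi_j,\pi_{\lambda_j})\le\eta$. Shifting $r$ does not change (1), so we take $m=0$. Set $\rho=1/(4B)$.

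**Step 1: extending the logits to a complex disc.** For $|z|\le\rho$ we have $|e^{zr}-1|\le e^{1/4}-1<1/3$, and hence $|M_h(z)-1|<1/3$. Using the principal logarithm, define
$$g_{h,a}(z)=\log M_{ha}(z)-\log M_h(z),$$
with $g_{h,a}=0$ if $\pi_\lambda(a\mid h)=0$. This function is holomorphic near the disc and vanishes at zero. The logarithm is $\frac32$-Lipschitz on $\{w:|w-1|\le1/3\}$, so
$$|g_{h,a}(z)|\le\tfrac32|M_{ha}(z)-M_h(z)|\le1.$$
By (5), $\pi_{\lambda_j}(a\mid h)=\pi_\lambda(a\mid h)\,e^{g_{h,a}(z_j)}$.

**Step 2: summing the errors along the response.** For each fixed $z$, the values $M_h(z)$ along a response drawn from $\pi_\lambda$ form a martingale ending at $e^{zr}$. Its increments are orthogonal, so
$$\sum_{h,a}\pi_\lambda(ha)\,|M_{ha}(z)-M_h(z)|^2=\mathbb E\big|e^{zr}-\mathbb Ee^{zr}\big|^2\le\mathbb E|e^{zr}-1|^2\le\tfrac19.$$
Let $\Delta_{h,a}=\sum_j\ell_jg_{h,a}(z_j)$. Apply Lemma 1 to each $g_{h,a}$, and exchange the sum with the average over the circle:
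$$\sum_{h,a}\pi_\lambda(ha)\,\Delta_{h,a}^2\le\theta^2\cdot\frac94\cdot\frac19=\frac{\theta^2}4.\tag{6}$$
This bound does not involve $T$.

**Step 3: allowing inexact checkpoints.** For every response $y$,
$$\pi_\lambda(y)\le e^{2B|z_j|}\pi_{\lambda_j}(y)\le2\pi_{\lambda_j}(y).$$
Let $\mathcal B=\bigcup_j\{h:\widehat\pi_j(h)<\pi_{\lambda_j}(h)/4\}$. Lemma 2(a) gives $\pi_\lambda(\mathrm{hit}(\mathcal B))\le16K\eta^2$ and, for each $j$,
$$\sum_{h\notin\mathcal B}\pi_\lambda(h)\,\mathsf H^2\big(\widehat\pi_j(\cdot\mid h),\pi_{\lambda_j}(\cdot\mid h)\big)\le4\eta^2.$$
Apply Lemma 3 at each prefix. Minkowski's inequality and (6) then yield
$$\Big(\sum_{h\notin\mathcal B}\pi_\lambda(h)\,\mathsf H^2\big(q(\cdot\mid h),\pi_\lambda(\cdot\mid h)\big)\Big)^{1/2}\lesssim\theta+(\Lambda+\sqrt K)\eta.$$
Since $\min\{1,K\eta^2\}\le\sqrt K\eta$, Lemma 2(b) gives
$$\mathsf{TV}(q_\lambda,\pi_\lambda)\lesssim\prod_j\big(8B|z_j|\big)+(\Lambda+\sqrt K)\eta.\tag{7}$$

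**Step 4: removing the bound on the reward.** Suppose first that $\lambda$ lies in a tiny interval $I$ with midpoint $\mu$. Then $q_\lambda=\widehat\pi_\mu$. Pinsker's inequality and (2) give $\mathsf{TV}(\pi_\lambda,\pi_\mu)\le\sqrt{|I|D}\le\varepsilon$, which proves the claim in this case.

Now let $\lambda$ lie in a regular interval $I$, and let $m$ be the value of $\psi'$ at its midpoint. For $\mu\in I$ and $s=\pm|I|$,
$$\log\mathbb E_{\pi_\mu}e^{s(r-m)}=\int_\mu^{\mu+s}(\psi'-m)\le|I|\int_{3I}v\le L.$$
Put $B=2L/|I|$ and $E=\{|r-m|\le B\}$. Markov's inequality gives
$$\pi_\mu(E^c)\le2e^{-L}\le\frac{\varepsilon^2}{4K}\qquad\text{for all }\mu\in I.\tag{8}$$
The conditioned laws $\pi'_\mu=\pi_\mu(\cdot\mid E)$ form the family (1) with base model $\pi_0(\cdot\mid E)$, and its reward is bounded. Moreover,
$$\mathsf H^2(\pi_\mu,\pi'_\mu)=1-\sqrt{\pi_\mu(E)}\le\varepsilon^2/K.$$
The actual checkpoints are therefore checkpoints for the conditioned family, with error $\eta=\varepsilon_{\mathsf{ckpt}}+\varepsilon/\sqrt K$.

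The cell length ensures $8B|z_j|\le\varepsilon^{1/K}$. Applying (7) to the conditioned family and using (4), we obtain
$$\mathsf{TV}(q_\lambda,\pi'_\lambda)\lesssim\varepsilon+\sqrt K\,\varepsilon_{\mathsf{ckpt}}.$$
By (8), the same bound holds with $\pi_\lambda$ in place of $\pi'_\lambda$.

**Step 5: counting the checkpoints.** A bisected interval is not tiny, so its length is $2^{-k}$ for some $k\le2L$. At each such level, at most two intervals violate $3I\subseteq[0,1]$.

The integrals of $v$ over the tripled intervals of one level sum to at most $3D$. Hence at most $\min\{2^k,\,3D2^{-k}/L\}$ intervals of level $k$ violate $|I|\int_{3I}v\le L$.

For every $A\ge0$ we have $\sum_{k\ge0}\min\{2^k,A2^{-k}\}\le4\sqrt A$. The final partition therefore has $O(\sqrt{D/L}+L)$ intervals. Each holds $O(KL\varepsilon^{-1/K})$ checkpoints, which gives the stated bound on $N$. ∎

## 6 Discussion and future directions

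We have determined, up to logarithmic factors, how many checkpoints realignment requires. A one-pass decoder of fixed order $K$ needs about $\sqrt D\,\varepsilon^{-1/K}$. Logarithmic order brings this down to about $\sqrt D$, which no polynomial-query method can improve.

We have not determined the sharp logarithmic factors. Our common grid for many prompts also relies on a variance bound valid for each prompt, and a bound that holds only on average may lead to different rates. Finally, with several rewards a tensor grid grows exponentially in their number, and it would be useful to know when sparse interpolation avoids this.

## Appendix A. Proof of Theorem 2

In both constructions the response ends with $x\in\{\pm1\}^n$, where $n\ge D$. The marginal law of $x$ under $\pi_0$ is uniform, and
$$r=\alpha\sum_ix_i,\qquad\alpha=\sqrt{D/n}\le1.$$
Thus $\psi(\mu)=n\log\cosh(\alpha\mu)$ and $\psi''\le D$. Under $\pi_\mu$, the bits of $x$ are independent with mean $\tanh(\alpha\mu)$. Call this law $P_\mu$.

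Suppose each node $\lambda_j$ is assigned its own block of bits, with disjoint blocks, and an event $A_j$ depending on that block. Define
$$\phi(x)=\prod_j\big(\mathbf 1_{A_j}(x)-P_{\lambda_j}(A_j)\big).$$
Then $|\phi|\le1$, and independence gives
$$\mathbb E_{P_\mu}\phi=\prod_j\big(P_\mu(A_j)-P_{\lambda_j}(A_j)\big).\tag{9}$$
This vanishes at every node in the product.

**Part (a).** Put $\sigma=\sqrt{D/K}$ and $\gamma=\min\{1,\sigma/(2N)\}$. Split the bits into $K$ equal blocks, and let $W_j$ be $\alpha$ times the sum over block $j$.

By the Berry–Esseen theorem, as $n\to\infty$ the distribution function of $W_j$ under $P_\mu$ converges to that of $\mathcal N(\mu\sigma^2,\sigma^2)$, uniformly in its argument and in $\mu\in[0,1]$. Fix a multiple $n$ of $K$, depending only on $D,K,N$, for which the discrepancy is at most $\gamma/50$.

Given the grid, choose $\lambda\in[0,1]$ at distance at least $1/(2N)$ from all its points. Let $\lambda_j$ range over the at most $K$ checkpoints that the decoder uses for this $\lambda$. Take
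$$A_j=\{W_j\ge\sigma^2(\lambda+\lambda_j)/2\}.$$
With $\Phi$ the standard normal distribution function,
$$|P_\lambda(A_j)-P_{\lambda_j}(A_j)|\ge2\Phi(\gamma/2)-1-\gamma/25\ge0.38\gamma-0.04\gamma\ge\gamma/3.$$

Consider the two instances with responses $(a,x)$, where $a\in\{\pm1\}$ and
$$\pi_0^\pm(a,x)=2^{-n-1}\big(1\pm a\phi(x)\big).$$
Their first-token laws are $\pi^\pm_\mu(a)=(1\pm a\,\mathbb E_{P_\mu}\phi)/2$. By (9), every consulted checkpoint reports the uniform law on the first token. The decoder's first token therefore has the same law in both instances.

The two target laws of that token are at total-variation distance $|\mathbb E_{P_\lambda}\phi|\ge(\gamma/3)^K$. On one of the instances the error is at least half of this.

**Part (b).** Take $n=\lceil D\rceil$. Choose $k$ with $16N(Q+1)\le2^k<32N(Q+1)$, and set $\eta=2^{-k}$. Let $\lambda_1,\dots,\lambda_N$ be the whole grid, and write $d_j=|\lambda-\lambda_j|$.

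The set of $\lambda\in[0,1]$ with all $d_j\ge1/(4N)$ has measure at least $1/2$. The integral of $\sum_jd_j^{-2}$ over this set is at most $8N^2$. We may therefore fix $\lambda$ with $\sum_jd_j^{-2}\le16N^2$.

Give node $j$ a block of
$$n_j=\Big\lceil\frac{50\log(1/\eta)}{\alpha^2d_j^2}\Big\rceil\le\frac{51\log(1/\eta)}{\alpha^2d_j^2}$$
bits. The blocks fit, because $\sum_jn_j\le816N^2\log(1/\eta)\,n/D\le n$.

The means of one bit under $P_\lambda$ and $P_{\lambda_j}$ differ by at least $\alpha d_j\,\mathrm{sech}^2(1)\ge0.4\,\alpha d_j$. Let $A_j$ be the event that the average of block $j$ is closer to the former mean. Hoeffding's inequality gives
$$P_{\lambda_j}(A_j)\le\eta,\qquad P_\lambda(A_j)\ge1-\eta.$$
Each factor of $\phi$ lies in $[-\eta,1)$, and hence so does $\phi$. Thus $f=\eta+(1-\eta)\phi$ takes values in $(0,1)$. By (9),
$$\mathbb E_{P_{\lambda_j}}f=\eta\quad\text{for all }j,\qquad\mathbb E_{P_\lambda}f\ge(1-2\eta)^N\ge\tfrac78.$$

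A response now consists of a key $\kappa\in\{\pm1\}^k$ followed by $x$. For a secret key $\kappa^\star$, define
$$\pi_0(\kappa,x)=2^{-n}\begin{cases}f(x),&\kappa=\kappa^\star,\\[2pt](1-f(x))/(2^k-1),&\kappa\ne\kappa^\star.\end{cases}$$
Under every checkpoint the key is exactly uniform, whereas $\pi_\lambda(\kappa=\kappa^\star)\ge7/8$. A query at a prefix shorter than $k$ returns the uniform law. A query beginning with a wrong key returns an answer that does not depend on $\kappa^\star$.

Fix the algorithm's randomness, and run it as though every key were wrong. Its queries and output name at most $Q+1$ keys. If $\kappa^\star$ is not among them, the true run is identical and outputs a wrong key.

Averaging over $\kappa^\star$, some secret is output with probability at most $(Q+1)\eta\le1/16$. On that instance the error is at least $7/8-1/16>3/4$. ∎

## Appendix B. Proofs of the extensions

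### B.1 Proof of Theorem 3

Take $\rho=1/(25b\tau)$. Then $|z_j|\le\rho/4$, so $\theta\le2^{-K}$. We show that $M_h$ has no zeros in this disc, by an elementary version of the classical perturbation argument for mixing chains (Nagaev, 1957).

Fix $|z|\le\rho$. Let $F_h$ be the conditional expectation under $\pi_\lambda$ of $\exp(z\cdot\text{reward earned after }h)$. It depends only on the length and state of $h$. We claim that for each $t$ there is $c_t\ne0$ with
$$|F_h/c_t-1|\le1/8\quad\text{for all }h\text{ of length }t\text{ and positive probability}.\tag{10}$$

Any sum $U$ of at most $\tau$ token rewards satisfies $|e^{zU}-1|\le e^{1/25}-1\le1/24$. This proves (10), with $c_t=1$, when $t>T-\tau$.

For smaller $t$, use backward induction. Write the value of $F$ at time $t+\tau$ as $c_{t+\tau}(1+\zeta)$, where $\zeta$ is a function of the state and $|\zeta|\le1/8$. Then
$$\big|F_h/c_{t+\tau}-1-\mathbb E[\zeta\mid h]\big|\le\tfrac1{24}\cdot\tfrac98=\tfrac3{64}.$$
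Fix a reference prefix $h^\circ$ of length $t$. Short memory gives $|\mathbb E[\zeta\mid h]-\mathbb E[\zeta\mid h^\circ]|\le1/16$. With $c_t=c_{t+\tau}(1+\mathbb E[\zeta\mid h^\circ])$, we get
$$|F_h/c_t-1|\le\frac{3/64+1/16}{7/8}=\frac18,$$
which proves (10).

For $h$ of length $t$, put $G_a=e^{zr(h,a)}F_{ha}/c_{t+1}$. Then $|G_a-1|\le\frac{25}{24}\cdot\frac98-1<\frac15$. Consequently $M_h(z)\ne0$, and
$$\frac{M_{ha}(z)}{M_h(z)}=\frac{G_a}{\sum_{a'}\pi_\lambda(a'\mid h)G_{a'}}$$
is within $1/2$ of one. Its principal logarithm $g_{h,a}$ is holomorphic near the disc, vanishes at zero and is bounded by one.

Lemma 1 gives $|\sum_j\ell_jg_{h,a}(z_j)|\le2^{-K}$. Since $\sum_h\pi_\lambda(h)=T$, the theorem follows from Lemma 3, Minkowski's inequality, (4), and Lemma 2(b) with $\mathcal B=\emptyset$. ∎

### B.2 Proof of Theorem 4

In a tiny interval, take $P$ to be the aligned law at the midpoint. In a regular interval, define $B$, $E$ and $\pi'_\mu$ as in Step 4, shift $r$ so that $m=0$, and take $P=\pi'_\lambda$. The proof of (8) is unchanged, so $\mathsf{TV}(P,\pi_\lambda)\le\varepsilon$. Put $\rho=1/(4B)$, which gives $\theta\le\varepsilon$.

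**Exact scores.** Let $X_t$ be Brownian motion started from $X_0\sim P$, and set
$$M_t(x;z)=\mathbb E[e^{zr(X_0)}\mid X_t=x].$$
As in Step 1, $|M_t-1|<1/3$ for $|z|\le\rho$. For real $z$, the noised scores of $\pi'_{\lambda+z}$ and $P$ differ by $g=\nabla M_t/M_t$. This vector is holomorphic in $z$, vanishes at zero, and satisfies $\|g\|\le\frac32\|\nabla M_t\|$.

Being a ratio of two solutions of the heat equation, $M_t$ obeys
$$\partial_tM_t=\tfrac12\Delta M_t+\nabla\log P_t\cdot\nabla M_t.$$
By Itô's formula, along the reverse-time diffusion it is a bounded martingale with diffusion coefficient $\nabla M_t$. The Itô isometry gives
$$\int_{t_0}^{t_1}\mathbb E\|\nabla M_t\|^2\,\mathrm dt\le\tfrac19.$$
Let $s'_j$ be the noised score of $\pi'_{\lambda_j}$. Applying Lemma 1 to each coordinate of $g$, as in Step 2, yields $\mathsf{Err}_P(\sum_j\ell_js'_j)\le\theta/2\le\varepsilon$.

**Estimated scores.** Let $s_j$ be the noised score of $\pi_{\lambda_j}$. For laws $P',Q'$ with finite second moments, the relative de Bruijn identity (Verdú, 2010) implies
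$$\int_0^\infty\mathbb E_{P'_t}\|\nabla\log P'_t-\nabla\log Q'_t\|^2\,\mathrm dt\le2\,\mathsf{KL}(P'\|Q').$$
Together with (8), this gives
$$\mathsf{Err}_{\pi'_{\lambda_j}}(s_j)^2\le-2\log\pi_{\lambda_j}(E)\le\varepsilon^2/K.$$
We also have $P\le2\pi'_{\lambda_j}\le4\pi_{\lambda_j}$, and these inequalities persist under convolution. Hence $\widehat s_{\lambda_j}-s'_j$ has norm $O(\varepsilon_{\mathsf{score}}+\varepsilon/\sqrt K)$ in $L^2(P_t\,\mathrm dt)$. Summing with weights $|\ell_j|$ and using (4) completes the proof. ∎

## Appendix C. Proofs of technical lemmas

### C.1 Proof of Lemma 1

Put $\omega(z)=\prod_j(z-z_j)$. Hermite's interpolation formula (Trefethen, 2013, Chapter 11) states that
$$g(0)-\sum_j\ell_jg(z_j)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{\omega(0)}{\omega(z)}\,\frac{g(z)}z\,\mathrm dz.$$
On the circle, $|z-z_j|\ge\rho/2$, so $|\omega(0)/\omega(z)|\le\theta$. The Cauchy–Schwarz inequality finishes the proof. ∎

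### C.2 Proof of Lemma 2

Telescoping the sums $\sum_{|h|=t}\sqrt{P(h)Q(h)}$ over $t$ gives
$$\mathsf H^2(P,Q)=\sum_h\sqrt{P(h)Q(h)}\,\mathsf H_h^2.\tag{11}$$

For (a), let $E=\mathrm{hit}(\mathcal B)$. Decomposing $E$ according to the first prefix in $\mathcal B$ shows that $Q(E)\le P(E)/4$. Hence
$$2\mathsf H^2(P,Q)\ge\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2\ge P(E)/4.$$
The second claim follows from (11), since $\sqrt{P(h)Q(h)}\ge P(h)/2$ outside $\mathcal B$.

For (b), put $\Sigma=\sum_{h\notin\mathcal B}P(h)\mathsf H_h^2$ and $\mathcal B'=\{h:Q(h)>4P(h)\}$. Let $Q'$ follow $Q$ until it reaches a prefix in $\mathcal B\cup\mathcal B'$, and follow $P$ afterwards, with arbitrary conditionals where $P(h)=0$. By (11), $\mathsf H^2(P,Q')\le2\Sigma$, so $\mathsf{TV}(P,Q')\le2\sqrt\Sigma$.

Let $E'$ be the event that the switch occurs at a prefix in $\mathcal B'$. Then $Q'(E')\ge4P(E')$, which implies $P(E')\le\mathsf{TV}(P,Q')/3$. The laws $Q$ and $Q'$ agree on responses with no switch. Therefore
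$$\mathsf{TV}(P,Q)=\sum_y\big(P(y)-Q(y)\big)_+\le P(\mathrm{hit}(\mathcal B))+\tfrac43\,\mathsf{TV}(P,Q'),$$
and the last term is at most $3\sqrt\Sigma$. ∎

### C.3 Proof of Lemma 3

Let $w=\widehat p_1e^{\mathrm{clip}(u)}$ and $\eta_j=|\sqrt{\widehat p_j}-\sqrt{p_j}|$. We claim that, at every token,
$$|\sqrt w-\sqrt p|\lesssim\sqrt p\,|\Delta|+\sum_j|\ell_j|\eta_j+\max_j\eta_j.\tag{12}$$

Suppose first that $p=0$, or that $\eta_j>\sqrt{p_j}/2$ for some $j$. Then $\sqrt p\lesssim\max_j\eta_j$. Also $\sqrt w\le\sqrt e\,(\sqrt{p_1}+\eta_1)\lesssim\max_j\eta_j$, so (12) holds.

Otherwise every $\widehat p_j$ is positive, and $\xi_j=\log(\widehat p_j/p_j)$ satisfies $|\xi_j|\le4\eta_j/\sqrt{p_j}\le2$. Since the weights sum to one,
$$u=\Delta-g_1+\sum_j\ell_j\xi_j-\xi_1.$$
Clipping is $1$-Lipschitz and fixes $-g_1$. Therefore
$$|\log(w/p)|=|g_1+\xi_1+\mathrm{clip}(u)|\le|\Delta|+\sum_j|\ell_j||\xi_j|+2|\xi_1|.$$
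The left side is also at most $4$, so $|\sqrt w-\sqrt p|\lesssim\sqrt p\,|\log(w/p)|$. As $\sqrt p\,|\xi_j|\lesssim\eta_j$, this proves (12).

Finally, $\sqrt q=\sqrt w/\|\sqrt w\|_2$ and $\|\sqrt p\|_2=1$, so $\|\sqrt q-\sqrt p\|_2\le2\|\sqrt w-\sqrt p\|_2$. Taking Euclidean norms in (12) proves the lemma. ∎
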